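# The Price of Random Initialization: A Sharp Dimension Threshold for Partialling Out with ReLU Networks in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

DebiNet estimates the coefficient of a partially linear model by regressing one training residual of an over-parameterized network on another. We determine how accurate this estimator can be for the randomly initialized two-layer ReLU network on which its theory rests. We assume one treatment with a nonzero coefficient, Gaussian noise, and a fixed number $p_N\ge4$ of controls with a bounded density on the unit sphere. The nuisance functions are smooth and representable by the network, and may be linear or zero.

We prove that the error is at least of order $\max\{n^{-1/2},n^{-5/(p_N+3)}\}$. This holds for finite-width gradient flow at any label-independent stopping time, up to a horizon at which the loss has fallen by a factor $\exp(-n^{1/5})$. It also holds for every training rule that acts linearly on the initial residuals. Root-$n$ consistency therefore fails for $p_N\ge8$, whereas we show that it is attainable for $p_N\le7$. For $p_N\ge8$, gradient flow meets the lower bound up to logarithms if the density is also bounded below. Subtracting the initial output removes the obstruction.

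## 1 Introduction

A semi-parametric model lets a flexible learner absorb confounding while one coefficient keeps its interpretation. The standard example is the partially linear model (PLM)

$$
\mathbf y=\mathbf D\beta+f(\mathbf Z)+\boldsymbol\epsilon,\qquad \mathbf D=g(\mathbf Z)+\mathbf V. \tag{1.1}
$$

Xu and Bu [1] fit $[\mathbf y,\mathbf D]$ on $\mathbf Z$ with one wide network, without sample splitting, and apply ordinary least squares (OLS) to the residuals. This estimator, PLM-NN, is the core of DebiNet. They prove that gradient flow drives the training loss to zero. Treating the first-stage errors as independent measurement errors, they then argue that $\hat\beta$ is $\sqrt n$-consistent once $g$ is estimated consistently.

We ask how far that conclusion can be pushed for the network itself. The answer is set by the network's output at initialization. This random function is rough, and the part that training has not removed acts as measurement error in $\mathbf D$. Longer training removes more of it, but also removes the variation $\mathbf V$ that identifies $\beta$. Under the assumptions of Section 2, we resolve this trade-off.

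1. **Lower bound.** For $\beta\ne0$, no linear training rule beats the rate $\max\{n^{-1/2},n^{-5/(p_N+3)}\}$. Neither does the nonlinear flow of [1], stopped independently of the labels before the horizon $t_{\max}$ defined below (Theorem 1). The bound holds for each admissible pair $(f,g)$, including $f=g=0$.
2. **Early stopping.** For $p_N\ge8$, the estimator is shrunk towards zero simultaneously over a long window of times. Any stopping rule with values in that window, even one that uses the labels, gives OLS intervals with vanishing coverage (Theorem 2).
3. **Sharpness.** Gradient flow attains the lower bound for $p_N\le7$. For $p_N\ge8$ it does so up to logarithms, provided the design density is bounded below (Theorem 3).

### 1.1 Related Work

**Partially linear models.** Residual-on-residual regression is due to Robinson [2] and Speckman [3]. For series smoothers in dimension $d$, smoothness above $d/4$ suffices for root-$n$ inference [4]. Double machine learning [5] admits general learners whose squared errors are $o(n^{-1/2})$. Yan, Chen and Yao [6] prove root-$n$ normality for over-parameterized networks trained by gradient flow, after subtracting the initial output. Our results show that, for PLM-NN, this subtraction changes the attainable rate.

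**Random initialization.** Zhang et al. [7] observed that the initial output acts as a perturbation of the target. The closest work to ours is by Chen, Li and Lin [8]. They identify the smoothness of this perturbation, which is $3/2$ in Sobolev terms, and prove that the squared prediction error of gradient flow is at least of order $n^{-3/(d+3)}$ on $\mathbb S^d$. That bound does not determine the error of $\hat\beta$. For $d=4,5,6$ it is slower than $n^{-1/2}$, and yet we obtain root-$n$ consistency.

**Close pairs and kernel matrices.** For variance estimation with an $s$-smooth mean, $s>1$, Dobriban et al. [9] combine close pairs with a polynomial correction at a coarser scale. At low smoothness they obtain the rate $n^{-2(s+1)/(d+4)}$. Aronow and Lopatto [10] give nearly matching minimax bounds for that problem. Our exponent is the one of [9] at $s=3/2$, and it reflects the same two scales. However, a minimax bound cannot yield our result, because our data may follow a fixed-dimensional linear model.

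Least eigenvalues of kernel matrices are usually bounded through the separation distance [11, 12], and nearest-neighbor bump functions appear in [13]. Here nearest neighbors alone would give only $n^{-6/(d+6)}$. The sharp exponent comes from a matrix inequality that also uses second neighbors.

## 2 Setup and Notation

Put $d=p_N-1$ and keep $d\ge3$ fixed. We assume the following throughout.

- **Design.** The rows $Z_1,\dots,Z_n$ of $\mathbf Z$ are i.i.d. on $\mathbb S^d$, with density at most $C_0$ relative to the uniform law.
- **Noise.** In (1.1), $\beta\in\mathbb R$ is fixed, and $\mathbf V,\boldsymbol\epsilon\sim\mathcal N(0,I_n)$ are independent of each other and of $\mathbf Z$.
- **Nuisances.** Each of $f,g$ has the form $z\mapsto\mathbb E_w[\alpha(w)\sigma(w^\top z)]$ with $\mathbb E_w\alpha^2\le C_0$. Here $\sigma$ is the ReLU and $w\sim\mathcal N(0,I_{d+1})$.

The nuisance assumption covers linear functions, through $\alpha(w)=2\gamma^\top w$. By Fact 2.1 below, it also covers smooth even functions.

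The network and its initialization are those of [1, Theorem 1]:

$$
F(z)=\frac1{\sqrt m}\sum_{r=1}^m A_r\,\sigma(w_r^\top z),\qquad w_r(0)\sim\mathcal N(0,I),\quad A_r\sim\mathrm{unif}\{\pm1\}^2,
$$

with all weights drawn independently. Let $\mathbf M=[\mathbf y,\mathbf D]$. The first layer follows the gradient flow

$$
\dot w_r=\frac1{\sqrt m}\sum_i\langle A_r,M_i-F(Z_i)\rangle\,\chi_{ri}Z_i ,
$$

where $\chi_{ri}=\mathbb I\{w_r^\top Z_i>0\}$, except that any value in $[0,1]$ is allowed when $w_r^\top Z_i=0$. Our results hold for every absolutely continuous solution.

Let $\mathbf F(t)\in\mathbb R^{n\times2}$ hold the fitted values. The residuals and the estimator are

$$
\widetilde{\mathbf M}(t)=[\tilde{\mathbf y},\tilde{\mathbf D}]=\mathbf M-\mathbf F(t),\qquad \hat\beta(t)=\tilde{\mathbf D}^\top\tilde{\mathbf y}\,/\,\|\tilde{\mathbf D}\|^2 . \tag{2.1}
$$

With $u=z^\top z'$, the neural tangent kernel and the covariance of the initial output are

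$$
k(z,z')=\frac{u(\pi-\arccos u)}{2\pi},\qquad \kappa(z,z')=\mathbb E_w\sigma(w^\top z)\sigma(w^\top z')=k(z,z')+\frac{\sqrt{1-u^2}}{2\pi}.
$$

Their Gram matrices are $H$ and $K$, and $\lambda_0=\lambda_{\min}(H)$. As in [1], we assume that the width satisfies

$$
m\ge n^6/\lambda_0^4 .
$$

The width may depend on $\mathbf Z$.

**Fact 2.1.** *Let $\mu_\ell$ and $\nu_\ell$ be the eigenvalues of $k$ and $\kappa$ on spherical harmonics of degree $\ell$. Both vanish for odd $\ell\ge3$. For all other $\ell$,*

$$
\nu_\ell\asymp(1+\ell)^{-d-3},\qquad \mu_\ell=\frac{1+\ell(\ell+d-1)}{d+1}\,\nu_\ell .
$$

*In particular, $K\preceq(d+1)H$.*

The statement about $\nu_\ell$ is from [15, Appendix D]. The formula for $\mu_\ell$ follows from $(1-\Delta)\kappa=(d+1)k$, which one checks using $\Delta=(1-u^2)\partial_u^2-d\,u\,\partial_u$.

We write

$$
\zeta_n=\max\{n^{-1/2},n^{-5/(d+4)}\},\qquad t_*=n^{\frac{2(d-1)}{d(d+4)}},\qquad t_{\max}=n^{1/5}/\lambda_0 .
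$$

Constants $c,C$ depend only on $d,C_0,\beta$. For matrices, $\|\cdot\|$ is the operator norm. The notation $Y_n=\Omega_P(x_n)$ means $\lim_{\tau\downarrow0}\limsup_n\mathbb P(Y_n\le\tau x_n)=0$.

## 3 Linear Training Cannot Undo the Initialization

A **linear training rule** is a nonzero matrix $L$ with $n$ columns, chosen as a function of $\mathbf Z$ and of independent auxiliary randomness. It produces the residuals

$$
\widetilde{\mathbf M}=L\,(\mathbf M-\mathbf F(0)),
$$

and $\hat\beta_L$ is computed from them as in (2.1).

In the infinite-width dynamics, gradient flow is the rule $L=e^{-tH}$. In the same dynamics, the class includes mini-batch descent, momentum, and ridge penalties centered at the initial weights, with any label-independent tuning. It also includes cross-fitting from a common initialization, followed by pooled OLS.

**Theorem 1.** *Under the assumptions of Section 2, let $\beta\neq0$.*

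*(i) For every sequence of linear training rules, $|\hat\beta_L-\beta|=\Omega_P(\zeta_n)$.*

*(ii) For the finite-width gradient flow and any stopping times $t_n=t_n(\mathbf Z)\le t_{\max}$, we have $|\hat\beta(t_n)-\beta|=\Omega_P(\zeta_n)$.*

*In both cases, $\sqrt n\,|\hat\beta-\beta|\to\infty$ in probability when $p_N\ge8$.*

*Proof of Theorem 1 (sketch).* Appendix B has the complete argument. With $W=L^\top L$, the error has two parts, of orders

$$
\frac{\operatorname{tr}(WK)}{\operatorname{tr}W+\operatorname{tr}(WK)}\quad\text{and}\quad\frac{\|W\|_F}{\operatorname{tr}W+\operatorname{tr}(WK)} .
$$

Both are small only if $W$ is spread over many directions in which $K$ is small. We show that

$$
K\succeq c\,\operatorname{diag}(a_i^2b_i),
$$

where $a_i$ and $b_i$ are the distances from $Z_i$ to its first and second neighbors, with antipodes identified. Hence $K$ has only $O_P(n^{5/2}x^{d/2})$ eigenvalues below $x$. An error of size $x$ requires about $x^{-2}$ such eigenvalues, which forces $x\gtrsim n^{-5/(d+4)}$. ∎

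Depth does not help in part (i). Its proof applies whenever the two initial outputs are independent centered Gaussian vectors with a common covariance dominating $cK$. For a bias-free ReLU network of fixed depth and infinite width, the covariance kernel is a multiple of an iterate of $u\mapsto2\kappa(u)$. This map has nonnegative Taylor coefficients and linear coefficient $1/2$, so the Schur product theorem gives the domination.

## 4 Attenuation of $\hat\beta$ under Early Stopping

A stopping time chosen by validation depends on the labels, so Theorem 1 does not cover it. The next result holds along the whole path. Define

$$
R(t)=\frac{\operatorname{tr}(e^{-2tH}K)}{\operatorname{tr}(e^{-2tH})+\operatorname{tr}(e^{-2tH}K)} .
$$

**Theorem 2.** *Under the assumptions of Section 2, let $p_N\ge8$ and $\beta\ne0$. Let $T$ be deterministic, with $n^{1/d}\le T\le t_*/\log n$. Then, uniformly over $n^{-1/2}\le t\le T$,*

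$$
\hat\beta(t)-\beta=-(1+o_P(1))\,\beta R(t),\qquad R(t)=\Omega_P(n^{-1/d}T^{-2}).
$$

*For any stopping rule with values in this window, the coverage of the usual OLS confidence interval tends to zero.*

The proof is in Appendix C. The factor $R(t)$ plays the role of the attenuation matrix in [1, Theorem 2]. It can tend to zero, but throughout this window it stays far above $n^{-1/2}$.

## 5 Gradient Flow Attains the Lower Bound

**Theorem 3.** *Under the assumptions of Section 2, the following hold for deterministic stopping times $t$.*

*(i) If $p_N\le6$ and $n^{1/2-2/d}\ll t\ll n^{1/d}$, then $\sqrt n(\hat\beta(t)-\beta)\Rightarrow\mathcal N(0,1)$.*

*(ii) If $p_N=7$ and $t=n^{1/d}$, then $\hat\beta(t)-\beta=O_P(n^{-1/2})$.*

*(iii) If $p_N\ge8$ and the design density is also at least $1/C_0$, then*

$$
\hat\beta(t_*)-\beta=O_P\big(n^{-5/(p_N+3)}(\log n)^C\big).
$$

*(iv) If the network is replaced by $F-F|_{t=0}$, then $\sqrt n(\hat\beta(t)-\beta)\Rightarrow\mathcal N(0,1)$ for every $p_N\ge4$, whenever $n^{-1/2}\ll t\ll n^{1/d}$.*

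The proof is in Appendix D. For $p_N\ge8$, the time $t_*$ exceeds $n^{1/d}$ by a power of $n$. This extra training matters: by Theorem 2, every time in $[n^{-1/2},n^{1/d}]$ gives the larger error $\Omega_P(n^{-3/d})$.

## 6 Discussion

In the setting of Section 2, with label-independent stopping before $t_{\max}$, PLM-NN can be made $\sqrt n$-consistent for a nonzero coefficient exactly when $p_N\le7$. Greater width does not move this threshold. The obstruction comes from the algorithm, and Theorem 3(iv) removes it at the cost of storing the initial network.

Our results concern the kernel regime, one treatment and a fixed dimension. They do not cover Adam, which [1] uses in its experiments. Nor do they cover weight decay towards zero or feature learning. Label-dependent stopping is treated only in the window of Theorem 2. We do not know whether the logarithm in Theorem 3(iii) is needed.

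# Supplementary Material

## A Preliminaries

This appendix reduces the estimator to a ratio of Gaussian quadratic forms. The first lemma follows the lazy-training argument of [14] and [1], while keeping track of the relative error.

**Lemma A.1.** *With probability tending to one, $\|\widetilde{\mathbf M}(t)\|_F^2\le e^{-\lambda_0t}\|\widetilde{\mathbf M}(0)\|_F^2$ for all $t$. Moreover, uniformly in $t\le t_{\max}$,*

$$
\|\widetilde{\mathbf M}(t)-e^{-tH}\widetilde{\mathbf M}(0)\|_F=o_P(n^{-1/4})\,\|e^{-tH}\| .
$$

*Both statements also hold for the network $F-F|_{t=0}$.*

*Proof.* Condition on $\mathbf Z$, and stack the residuals into $\xi(t)\in\mathbb R^{2n}$. For either network, $\|\xi(0)\|=O_P(\sqrt n)$.

The derivative of $w_r^\top Z_i$ vanishes almost everywhere on its zero set. The chain rule therefore gives $\dot\xi=-\mathcal H(t)\xi$ for almost every $t$, where

$$
\mathcal H_{(s,i),(s',j)}=\frac{Z_i^\top Z_j}{m}\sum_rA_{rs}A_{rs'}\chi_{ri}\chi_{rj}.
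$$

By independence of the neurons, $\mathbb E\|\mathcal H(0)-I_2\otimes H\|_F^2\le4n^2/m$.

Put $\varrho=n\log n/(\lambda_0\sqrt m)$ and $q_i=m^{-1}\#\{r:|w_r(0)^\top Z_i|\le\varrho\}$. Then $\mathbb Eq_i^2\le\varrho^2+\varrho/m\le2\varrho^2$. Until some neuron has moved by $\varrho$, the entry displayed above changes by at most $q_i+q_j$. Since $n\varrho\le\lambda_0(\log n)/n$, with probability tending to one we have, up to that time,

$$
\|\mathcal H(t)-I_2\otimes H\|\le\eta:=\lambda_0(\log n)^2/n .
$$

It follows that $\|\xi(t)\|\le e^{-(\lambda_0-\eta)t}\|\xi(0)\|$. Also $\|\dot w_r\|\le\sqrt{2n/m}\,\|\xi\|$, so the largest movement of a neuron is $O_P(n/(\lambda_0\sqrt m))=o_P(\varrho)$. Hence these bounds hold for all times, which proves the first claim.

Duhamel's formula now gives

$$
\|\xi(t)-(I_2\otimes e^{-tH})\xi(0)\|\le e^{-\lambda_0t}(e^{\eta t}-1)\|\xi(0)\| .
$$

For $t\le t_{\max}$, the right side is $\|e^{-tH}\|\,O_P(n^{-3/10}\log^2n)$. ∎

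**Lemma A.2.** *On an extended probability space there are vectors $G_y,G_D$ with $\|\mathbf F(0)-[G_y,G_D]\|_F=o_P(1)$. Given $\mathbf Z$, they are independent $\mathcal N(0,K)$ vectors, and they are independent of the noise and of the auxiliary randomness.*

*Proof.* We use Yurinskii's coupling [16, Chapter 10]. A sum of independent centered vectors $Y_r\in\mathbb R^q$ can be coupled to a Gaussian vector of the same covariance so that their distance exceeds $3x$ with probability at most

$$
Cb\,(1+|\log b|/q),\qquad b=q\,x^{-3}\sum_r\mathbb E\|Y_r\|^3 .
$$

Given $\mathbf Z$, the stacked initial output is such a sum, with $q=2n$, covariance $I_2\otimes K$, and $\|Y_r\|\le\sqrt{2n/m}\,\|w_r(0)\|$. Since $\lambda_0\le1/2$, we have $m\ge n^6$. Taking $x=n^{-1/7}$ gives $b\le Cn^{-1/14}$. ∎

Let $L$ be a linear training rule, or let $L=e^{-t_nH}$ for gradient flow with $t_n(\mathbf Z)\le t_{\max}$. Identify $f$ and $g$ with their vectors of values, and define

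$$
W=L^\top L,\quad N=\operatorname{tr}W,\quad B=\operatorname{tr}(WK),\quad v=\|W\|_F,\quad\omega=\|K^{1/2}WK^{1/2}\|_F ,
$$

$$
X=\mathbf V+g-G_D,\quad U=\boldsymbol\epsilon+f-G_y+\beta G_D,\quad Q=X^\top WU,\quad S=X^\top WX .
$$

Then $\mathbf D-G_D=X$ and $\mathbf y-G_y=\beta X+U$. Note that $\omega\le B$ and $v\le N\le\sqrt n\,v$.

**Lemma A.3.** *Conditionally on $(\mathbf Z,L)$, the following hold.*

*(a) $\mathbb EQ=-\beta B+O(\omega)$, $\ \mathbb ES=N+B+O(\omega)$, and $\mathbb E\,U^\top WU\le C(N+B)$.*

*(b) These three forms have variances at most $C(v^2+\omega^2)$, and $\operatorname{Var}Q\ge v^2+\omega^2$.*

*(c) $\mathbb E(Q-\mathbf V^\top W\boldsymbol\epsilon)^2\le C(vB+B^2)$.*

*Furthermore,*

$$
\hat\beta-\beta=\frac{Q+o_P(B+v)}{S+o_P(B+v)} . \tag{A.1}
$$

*Proof.* By Cauchy–Schwarz, $(x^\top f)^2\le C_0\,x^\top Kx$ for all $x$. Thus $f$, and likewise $g$, equals $K^{1/2}$ times a vector of norm at most $\sqrt{C_0}$. Hence $g^\top Wf$, $g^\top Wg$ and $f^\top Wf$ are all $O(\omega)$, which gives (a).

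Next,

$$
\|WK^{1/2}\|_F^2=\operatorname{tr}\big(W\cdot W^{1/2}KW^{1/2}\big)\le v\omega .
$$

Expand each form into bilinear terms. A term in which two, one or none of the factors is $\mathbf V$ or $\boldsymbol\epsilon$ has variance $O(v^2)$, $O(v\omega)$ or $O(\omega^2)$, respectively. This gives (c) and the upper bounds in (b).

By sign symmetry, the terms $\mathbf V^\top W\boldsymbol\epsilon$ and $G_D^\top WG_y$ are uncorrelated with each other and with all other terms of $Q$. Their variances are $v^2$ and $\omega^2$, which completes (b).

By Lemmas A.1 and A.2,

$$
\tilde{\mathbf D}=L(X+e_1)+e_1',\qquad\tilde{\mathbf y}-\beta\tilde{\mathbf D}=L(U+e_2)+e_2',
$$

with $\|e_i\|=o_P(1)$ and $\|e_i'\|=o_P(n^{-1/4}\sqrt v)$. Since $\|WX\|+\|WU\|=O_P(v+\omega)$, the vectors $e_i$ change $Q$ and $S$ by $o_P(B+v)$. By (a), the vectors $e_i'$ change them by $o_P\big(n^{-1/4}\sqrt{v(N+B)}\big)$. This is also $o_P(B+v)$, because $N\le\sqrt n\,v$. ∎

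## B Proof of Theorem 1

Let $\rho(z,z')=\arccos|z^\top z'|$ be the distance with antipodes identified. The even parts of the two kernels are

$$
k_e=k-\frac u4=\frac{u\arcsin u}{2\pi},\qquad\kappa_e=\kappa-\frac u4=\frac14\,\mathbb E_w|w^\top z||w^\top z'| .
$$

Their Gram matrices satisfy $H=H_e+\mathbf Z\mathbf Z^\top/4$ and $K=K_e+\mathbf Z\mathbf Z^\top/4$. Let $a_i\le b_i$ be the two smallest values of $\rho(Z_i,Z_j)$ over $j\ne i$.

**Lemma B.1.** *For any configuration of at least three points with all $a_i>0$,*

$$
K_e\succeq c\,\operatorname{diag}(a_i^2b_i),\qquad H_e\succeq c\,\operatorname{diag}(a_i).
$$

*Proof.* Fix a smooth function $\Psi$ on $\mathbb R^d$, supported in $\{|\xi|\le1/3\}$, with $\Psi(0)=1$. Use normal coordinates $\xi$ at $Z_i$. Let $\xi_i^*$ represent the nearest neighbor, with its sign chosen so that $|\xi_i^*|=a_i$. Define

$$
\phi_i(\xi)=\Psi(\xi/b_i)\Big(1-\frac{\xi^\top\xi_i^*}{a_i^2}\Big),
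$$

and extend it to an even function on the sphere. The affine factor vanishes at the nearest neighbor, and all remaining points lie outside the support. Therefore $\phi_i(Z_j)=\mathbb I\{i=j\}$.

No point lies in three of the supports. If it did, take the index $i$ with the largest $b_i$ among the three. The other two centers would both lie within $2b_i/3$ of $Z_i$, contradicting the definition of $b_i$.

Write $\|\phi\|_{(q)}=\|(1-\Delta)^{q/2}\phi\|_{L^2}$. Derivatives of $\phi_i$ of order $j$ are bounded by $C_j(b_i/a_i)\,b_i^{-j}$. For $q=0$ and $q=2d$ the operator $(1-\Delta)^{q/2}$ is local, so the overlap bound gives

$$
\Big\|\sum_ix_i\phi_i\Big\|_{(q)}^2\le C\sum_ix_i^2\,a_i^{-2}\,b_i^{\,d+2-2q}.
$$

Both sides are weighted $\ell^2$ norms, the left one in the basis of spherical harmonics. Stein–Weiss interpolation therefore extends the inequality to all $q\in[0,2d]$.

Take $q=(d+3)/2$ and $\phi=\sum_ix_i\phi_i$. For any $s\in\mathbb R^n$, Fact 2.1 and Cauchy–Schwarz in the harmonic expansion of $\phi$ yield

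$$
(s^\top x)^2=\Big(\sum_js_j\phi(Z_j)\Big)^2\le C\,(s^\top K_es)\,\|\phi\|_{(q)}^2\le C\,(s^\top K_es)\sum_i\frac{x_i^2}{a_i^2b_i}.
$$

Choosing $x_i=a_i^2b_is_i$ proves the first inequality. For the second, repeat the argument with the disjointly supported functions $\Psi(\xi/a_i)$ and with $q=(d+1)/2$. ∎

**Lemma B.2.** *For $x>0$, the set $J_x=\{i:a_i^2b_i\le x\}$ satisfies $\mathbb E|J_x|\le Cn^{5/2}x^{d/2}$.*

*Proof.* The density bound gives

$$
\mathbb P(a_i\le a)\le Cna^d,\qquad\mathbb P(a_i\le a,\ b_i\le b)\le Cn^2a^db^d .
$$

Put $\delta=n^{-1/d}$. Split according to whether $b_i>\delta$, or $b_i\in(b/2,b]$ for some $b=2^{-l}\delta$ with $l\ge0$. Then

$$
\mathbb P(i\in J_x)\le Cn(x/\delta)^{d/2}+C\sum_{b=2^{-l}\delta}n^2(x/b)^{d/2}b^d\le Cn^{3/2}x^{d/2}.
$$

Summing over $i$ proves the claim. ∎

*Proof of Theorem 1.* Since $W\succeq0$ and $K\succeq K_e$, Lemma B.1 gives

$$
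B\ge c\,x\Big(N-\sum_{i\in J_x}W_{ii}\Big)\qquad\text{for all }x>0. \tag{B.1}
$$

The sum over $J_x$ is at most $|J_x|^{1/2}v$. For $x=n^{-5/(d+4)}$, Lemma B.2 gives $|J_x|=O_P(x^{-2})$, and hence $xN=O_P(B+v)$. Together with $N\le\sqrt n\,v$, this shows that

$$
\zeta_n(N+B)=O_P(B+v). \tag{B.2}
$$

By Lemma A.3 and $\beta\ne0$,

$$
\mathbb E[Q^2\mid\mathbf Z,L]\ge(|\beta|B-C\omega)_+^2+v^2+\omega^2\ge c\,(B+v)^2 .
$$

The Carbery–Wright inequality [17] states that a polynomial $Q$ of degree at most two in Gaussian variables satisfies $\mathbb P(|Q|\le\tau\|Q\|_{L^2})\le C\sqrt\tau$. Thus $|Q|=\Omega_P(B+v)$. Markov's inequality gives $S=O_P(N+B)$.

Substituting these two bounds and (B.2) into (A.1) proves both parts. ∎

## C Proof of Theorem 2

From now on $W=e^{-2tH}$ and $\delta=n^{-1/d}$. Since $W\preceq I$ and $K\preceq(d+1)H$,

$$
v\le\sqrt N,\qquad\|K^{1/2}WK^{1/2}\|\le C/t,\qquad\omega^2\le CB/t . \tag{C.1}
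$$

For $d\ge7$, the definition of $t_*$ gives

$$
\delta\,t_*^{-2}=\zeta_n,\qquad n^2t_*^{-d}=\zeta_n^{-2}. \tag{C.2}
$$

Suppose $Z_i$ and $Z_j$ are at spherical distance $\vartheta\le1$. Let $s$ be the unit vector with entries $1/\sqrt2$ and $-1/\sqrt2$ in positions $i$ and $j$. Then

$$
s^\top Hs=\tfrac12\big(1-(1-\vartheta/\pi)\cos\vartheta\big)\le\vartheta . \tag{C.3}
$$

By the pigeonhole principle, $\lambda_0\le C\delta$. So $t_{\max}\ge cn^{1/5+1/d}$, which for large $n$ exceeds every time used in Theorems 2 and 3.

**Lemma C.1.** *Let $t\ge n^{1/d}$ be deterministic, with $n^2t^{-d}\to\infty$. Then $N(t)\ge cn^2t^{-d}$ with probability tending to one.*

*Proof.* Partition the sphere into at most $Ct^d$ cells of diameter at most $1/t$. Their probabilities satisfy $p_j\le C/n$, so cell $j$ contains at least two points with probability at least $cn^2p_j^2$. By Cauchy–Schwarz, the expected number of such cells is at least $cn^2t^{-d}$. Multinomial counts are negatively associated, so the variance of this number is at most its mean, and Chebyshev's inequality applies.

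Each such cell gives a vector $s$ as in (C.3), and these vectors are orthonormal. By Jensen's inequality, each satisfies $s^\top e^{-2tH}s\ge e^{-2}$. ∎

*Proof of Theorem 2.* With probability tending to one, $N(t)\ge N(T)\ge cn^2T^{-d}$ for all $t\le T$. Take $x=\tau\delta T^{-2}$. Lemma B.2 gives $\mathbb E|J_x|\le C\tau^{d/2}n^2T^{-d}$. So $|J_x|\le N(T)/2$ except with probability $C\tau^{d/2}+o(1)$. Since $W_{ii}\le1$, inequality (B.1) yields

$$
\inf_{t\le T}B(t)/N(t)=\Omega_P(\delta T^{-2}). \tag{C.4}
$$

This proves the bound on $R(t)=B/(N+B)$.

We next show that $B$ dominates the fluctuations. By (C.2) and (C.4), uniformly in $t\le T$,

$$
B/\sqrt N=\Omega_P\big((t_*/T)^{(d+4)/2}\big)=\Omega_P(\log^5n).
$$

In particular, $tB=\Omega_P(\zeta_n^{-1})$ for $1\le t\le T$. For $n^{-1/2}\le t\le1$, apply (C.4) with horizon $n^{1/d}$ to get $tB=\Omega_P(n^{1/2-3/d})$. In both ranges $tB$ grows at least like a positive power of $n$. By (C.1), it follows that $(v+\omega)\log n=o_P(B)$ uniformly.

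A Gaussian polynomial of degree at most two lies within $C\log n$ standard deviations of its mean, except with probability $n^{-10}$ [18, Theorem 6.7]. Apply this to $Q$, $S$ and $U^\top WU$ on a time grid of spacing $n^{-4}$. Between neighboring grid points, $W$ changes by at most $n^{-3}$ in norm. So these three forms, as well as $N$ and $B$, change by $O_P(n^{-2})$. Lemma A.3 then gives, uniformly in the window,

$$
Q=-\beta B+o_P(B),\qquad S=N+B+o_P(B),\qquad U^\top WU=O_P(N+B).
$$

By Lemmas A.1 and A.2, the vectors $\tilde{\mathbf D}$ and $\tilde{\mathbf y}-\beta\tilde{\mathbf D}$ are uniformly within $o_P(1)$ of $e^{-tH}X$ and $e^{-tH}U$. This changes the forms by $o_P(\sqrt{N+B})=o_P(B)$, and the expansion of $\hat\beta(t)$ follows.

Finally, the OLS standard error is at most

$$
\frac{\|\tilde{\mathbf y}-\beta\tilde{\mathbf D}\|}{\sqrt{n-1}\,\|\tilde{\mathbf D}\|}=O_P(n^{-1/2})
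$$

uniformly, while $\delta T^{-2}\ge\zeta_n\gg n^{-1/2}$. Hence the coverage tends to zero. ∎

## D Proof of Theorem 3

If $N\to\infty$ in probability and $B=o_P(N)$, then Lemma A.3 and (C.1) give

$$
S=N(1+o_P(1)),\qquad\hat\beta-\beta=O_P\big(B/N+N^{-1/2}\big). \tag{D.1}
$$

### D.1 Parts (i), (ii) and (iv)

**Lemma D.1.** *For any configuration of at most $n$ points at positive $\rho$-distances,*

$$
\operatorname{tr}(H^{-1}K)\le Cn\delta^2,\qquad\operatorname{tr}(H_e^{-1}K_e)\le Cn\delta^2 .
$$

*If $nt\ge1$, then also $\operatorname{tr}(I-e^{-2tH})\le C(nt)^{d/(d+1)}$.*

*Proof.* Decompose $H=\sum_\ell H_\ell$ and $K=\sum_\ell K_\ell$ by harmonic degree. By Fact 2.1, $K_\ell\preceq C(1+\ell)^{-2}H_\ell$. The numbers $\operatorname{tr}(H^{-1}H_\ell)$ sum to at most $n$. Each of them is at most $\operatorname{rank}H_\ell\le C(1+\ell)^{d-1}$. Since $d\ge3$,

$$
\operatorname{tr}(H^{-1}K)\le C\sum_{\ell\le1/\delta}(1+\ell)^{d-3}+Cn\delta^2\le Cn\delta^2 .
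$$

The same argument applies to the even parts.

For $\ell_0\ge1$, the matrix $\sum_{\ell\le\ell_0}H_\ell$ has rank at most $C\ell_0^d$, and the rest of $H$ has trace at most $Cn/\ell_0$. Weyl's inequality and $1-e^{-x}\le\min(1,x)$ give

$$
\operatorname{tr}(I-e^{-2tH})\le C\ell_0^d+Cnt/\ell_0 .
$$

Take $\ell_0=(nt)^{1/(d+1)}$. ∎

Since $e^{-2tH}\preceq H^{-1}/t$, the lemma gives $B\le Cn^{1-2/d}/t$.

*Part (i).* Here $B=o(\sqrt n)$ and $\|I-W\|_F^2\le\operatorname{tr}(I-W)=o(n)$. Lemma A.3(c) gives $Q=\mathbf V^\top\boldsymbol\epsilon+o_P(\sqrt n)$, and (D.1) gives $S=n(1+o_P(1))$. Now apply (A.1) and the central limit theorem.

*Part (ii).* Here $B\le C\sqrt n$, and Lemma C.1 gives $N\ge cn$ with probability tending to one. Apply (D.1).

*Part (iv).* By Lemma A.1, the vectors $\tilde{\mathbf D}$ and $\tilde{\mathbf y}-\beta\tilde{\mathbf D}$ are within $o_P(1)$ of $e^{-tH}(\mathbf V+g)$ and $e^{-tH}(\boldsymbol\epsilon+f)$. By (C.1), both $f^\top Wf$ and $g^\top Wg$ are $O(1/t)=o(\sqrt n)$. The cross terms between noise and nuisance have variance $O(1/t)$. Also $\operatorname{tr}(I-W)=o(n)$. So the numerator is $\mathbf V^\top\boldsymbol\epsilon+o_P(\sqrt n)$ and the denominator is $n(1+o_P(1))$, as in part (i). ∎

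### D.2 The initial output on the bottom eigenspace

Assume now that $d\ge7$ and that the density is at least $1/C_0$. Write $x\lessapprox y$ for $x\le(\log n)^Cy$. Balls $\mathcal B(z,r)$ refer to the distance $\rho$.

Put $\bar\delta=\delta\log n$. By Chernoff's bound and a covering argument, the following event $\mathcal G$ has probability tending to one:

- every ball of radius $\delta\sqrt{\log n}$ contains a sample point;
- every ball of radius $r\ge\bar\delta$ contains at most $Cnr^d$ sample points.

For $h\le\delta$, we thin the sample at radius $r=C_1h$. Scan the points in order, and retain a point if it is farther than $r$ from all points retained so far. Let $I$ be the set of retained indices, and let $H_I,K_I$ be the corresponding submatrices of $H_e,K_e$. By Lemma B.1, we can fix $C_1$ so that $H_I\succeq2hI$.

**Lemma D.2.** *On $\mathcal G$, every function $\phi(z)=\sum_{j\in I}x_jk_e(Z_j,z)-\frac12|w^\top z|$ satisfies*

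$$
\sum_{i\in I}\ \sup_{\mathcal B(Z_i,r)}\phi^2\ \lessapprox\ \sum_{i\in I}\phi(Z_i)^2+h^2\big(\|x\|^2+\Gamma(w)\big),
$$

*where $\Gamma\ge0$, $\Gamma(0)=0$ and $\mathbb E_w\Gamma(w)\le Cn\bar\delta$.*

*Proof.* We have $k_e=(\pi/2-\rho)\cos\rho/(2\pi)$. This function is smooth away from $\rho=0$, and its derivatives of order $j\ge1$ are $O(\rho^{1-j})$.

Choose a smooth cutoff $\Upsilon$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Split $k_e=k_1+k_2$, where $k_1=(k_e-\frac14)\,\Upsilon(\rho/\bar\delta)$. Then $k_1$ is $C$-Lipschitz and vanishes for $\rho\ge\bar\delta$. The function $k_2$ is smooth, and its derivatives of order $d+2$ are $O((\rho+\bar\delta)^{-d-1})$.

Work in normal coordinates on $\mathcal B_i=\mathcal B(Z_i,\bar\delta)$. The function $|w^\top z|$ is smooth there unless $|w^\top Z_i|\le\bar\delta\|w\|$, and it is always $\|w\|$-Lipschitz. Expand the smooth terms of $\phi$ to degree $d+1$. This writes $\phi$ on $\mathcal B_i$ as a polynomial $\mathsf p$ plus a remainder that vanishes at $Z_i$ and is $C\theta_i$-Lipschitz, where

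$$
\theta_i=\sum_{j\in I}|x_j|\Big(1+\frac{\rho(Z_i,Z_j)}{\bar\delta}\Big)^{-d-1}+\gamma_i,\qquad\gamma_i=\|w\|\Big(\bar\delta+\mathbb I\{|w^\top Z_i|\le\bar\delta\|w\|\}\Big).
$$

We now use the norming-set argument [11, Chapter 3]. On $\mathcal G$, the retained points in $\mathcal B_i$ are $o(\bar\delta)$-dense in it. Markov's inequality for polynomials gives $\sup_{\mathcal B_i}|\nabla\mathsf p|\le C\bar\delta^{-1}\sup_{\mathcal B_i}|\mathsf p|$. Hence $\sup_{\mathcal B_i}|\mathsf p|$ is at most twice the maximum of $|\mathsf p|$ over those points.

Let $\phi_i^*$ be the maximum of $|\phi|$ over the same points. The remainder is $O(\bar\delta\theta_i)$, so $\sup_{\mathcal B_i}|\mathsf p|\le C(\phi_i^*+\bar\delta\theta_i)$. Thus $\phi$ is $C(\phi_i^*/\bar\delta+\theta_i)$-Lipschitz on $\mathcal B_i$. Since $r\le\bar\delta$,

$$
\sup_{\mathcal B(Z_i,r)}|\phi|\le C(\phi_i^*+h\theta_i).
$$

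Square this and sum over $i\in I$. On $\mathcal G$, each sample point lies in $O(\log^dn)$ of the balls $\mathcal B_i$. By summing over dyadic shells, the symmetric matrix in the definition of $\theta_i$ has row sums $O(\log^dn)$, and hence operator norm $O(\log^dn)$. The claim follows with $\Gamma=\sum_{i\le n}\gamma_i^2$, because $\mathbb E_w\gamma_i^2\le C\bar\delta$. ∎

**Lemma D.3.** *Let $\psi\ge0$ be a function determined by $\mathcal F=\sigma(I,(Z_i)_{i\in I})$. With probability at least $1-2/\log^2n$,*

$$
\sum_{j\notin I}\psi(Z_j)\le Cnh^d(\log n)^4\sum_{i\in I}\ \sup_{\mathcal B(Z_i,r)}\psi .
$$

*Proof.* Let $O_j=\bigcup_{i\in I,\,i<j}\mathcal B(Z_i,r)$, and let $P_Z$ be the design law. The event $\{I=I_0\}$ says exactly that the points indexed by $I_0$ are $r$-separated and that $Z_j\in O_j$ for every other $j$. So, given $\mathcal F$, a discarded point $Z_j$ has law $P_Z(\cdot\mid O_j)$. Therefore

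$$
\mathbb E\Big[\sum_{j\notin I}\psi(Z_j)\,\Big|\,\mathcal F\Big]\le C\,\Xi\,h^d\sum_{i\in I}\ \sup_{\mathcal B(Z_i,r)}\psi,\qquad\Xi=\sum_{j\notin I}\frac1{P_Z(O_j)} .
$$

Since $\mathbb P(j\notin I\mid Z_1,\dots,Z_{j-1})=P_Z(O_j)$, we have $\mathbb E\,\Xi\le n$. Apply Markov's inequality twice. ∎

**Lemma D.4.** *Let $\Phi(h)=\operatorname{tr}\big(\mathbb I\{H_e\le h\}K_e\big)$. For deterministic $h\in[1/n,\delta]$, with probability tending to one,*

$$
\Phi(h)\lessapprox n^2h^{d+2}\delta .
$$

*Proof.* Let $P=\mathbb I\{H_e\le h\}$ and $\varphi=(\frac12|w^\top Z_i|)_{i\le n}$, so that $K_e=\mathbb E_w\varphi\varphi^\top$. For $l\ge0$, define

$$
x^{(l)}=(2h)^lH_I^{-l-1}\varphi_I ,
$$

extended by zero outside $I$. Since $H_I\succeq2hI$, we have $\|x^{(l)}\|\le\|x^{(0)}\|$. There are vectors $e^{(l)}$, vanishing on $I$, such that

$$
H_ex^{(0)}=\varphi+e^{(0)},\qquad H_ex^{(l)}=2h\,x^{(l-1)}+e^{(l)}\quad(l\ge1). \tag{D.2}
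$$

Put $\mathcal A=\mathbb E_w\|x^{(0)}\|^2$ and $\mathcal E=\mathbb E_w\sum_{l\ge0}2^{-l}\|e^{(l)}\|^2$.

*Step 1: a bound on $\mathcal E$.* Let $\phi^{(0)}$ be the function of Lemma D.2 built from $(x^{(0)},w)$. For $l\ge1$, let $\phi^{(l)}$ be the one built from $(x^{(l)},0)$. The entries of $e^{(l)}$ outside $I$ are the values of $\phi^{(l)}$. On $I$, the values of $\phi^{(0)}$ vanish, and for $l\ge1$ those of $\phi^{(l)}$ have norm at most $2h\|x^{(0)}\|$.

Apply Lemma D.3 to $\psi=\mathbb E_w\sum_l2^{-l}(\phi^{(l)})^2$, and then apply Lemma D.2. On $\mathcal G$, outside an event of probability at most $2/\log^2n$,

$$
\mathcal E\lessapprox nh^{d+2}(\mathcal A+n\delta). \tag{D.3}
$$

*Step 2: two deterministic inequalities.* Applying $P$ to (D.2) gives $2h\|Px^{(l-1)}\|\le h\|Px^{(l)}\|+\|e^{(l)}\|$ for $l\ge1$. Iterating,

$$
h\|Px^{(0)}\|\le\sum_{l\ge1}2^{-l}\|e^{(l)}\| .
$$

The first identity in (D.2) also gives

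$$
\|P\varphi\|\le h\|Px^{(0)}\|+\|e^{(0)}\|,\qquad\|P^\perp x^{(0)}\|\le\|P^\perp H_e^{-1}\varphi\|+\|e^{(0)}\|/h .
$$

Squaring, using Cauchy–Schwarz, and averaging over $w$, we obtain

$$
\Phi(h)\le2\mathcal E,\qquad\mathcal A\le2\operatorname{tr}(P^\perp H_e^{-2}K_e)+4\mathcal E/h^2 . \tag{D.4}
$$

*Step 3: a first estimate.* By Lemma D.1, $\mathcal A=\operatorname{tr}(H_I^{-2}K_I)\le Cn\delta^2/h$. So (D.3) and (D.4) give

$$
\Phi(h)\le2\mathcal E\lessapprox n^2\delta^2h^{d+1}. \tag{D.5}
$$

Run this argument separately at each of the $O(\log n)$ scales $h'=2^lh\le\delta$. With probability tending to one, (D.3) and (D.5) hold at all of them.

*Step 4: improvement.* Split the spectrum of $H_e$ above $h$ into dyadic intervals. Use (D.5) on those below $\delta$, and Lemma D.1 on the rest:

$$
\operatorname{tr}(P^\perp H_e^{-2}K_e)\le4\sum_{h'}\frac{\Phi(h')}{h'^2}+\frac2\delta\operatorname{tr}(H_e^{-1}K_e)\lessapprox n^2\delta^{d+1}+n\delta=2n\delta .
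$$

By (D.5), we also have $\mathcal E/h^2\lessapprox n^2\delta^2h^{d-1}\le n\delta$. Hence (D.4) gives $\mathcal A\lessapprox n\delta$. Inserting this into (D.3) yields $\Phi(h)\le2\mathcal E\lessapprox n^2h^{d+2}\delta$. ∎

### D.3 Part (iii)

Take $t=t_*$ and $h=(\log n)/t_*$. Since $d\ge7$, we have $1/n\le2h\le\delta$ for large $n$. Let $\Pi=\mathbb I\{H\le h\}$. Then

$$
B\le\operatorname{tr}(\Pi K)+n^{-2}\operatorname{tr}K\le\operatorname{tr}(\Pi K)+1 .
$$

It remains to pass from $H$ to its even part. Put $q=\lceil2\log_2n\rceil$ and

$$
\mathcal V=\{x\in\operatorname{range}\Pi:\ \mathbf Z^\top H^jx=0\ \text{ for }0\le j<q\}.
$$

For a unit vector $x\in\mathcal V$, induction gives $H_e^qx=H^qx$. With $P=\mathbb I\{H_e\le2h\}$, it follows that

$$
\|P^\perp x\|\le(2h)^{-q}\|H^qx\|\le2^{-q}\le n^{-2}.
$$

Since $\mathbf Z^\top x=0$ and $\|K_e\|\le n$,

$$
x^\top Kx=x^\top K_ex\le2\,x^\top PK_ePx+2n^{-3}.
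$$

An orthonormal basis of $\mathcal V$ therefore contributes at most $2\Phi(2h)+1$ to $\operatorname{tr}(\Pi K)$.

The orthogonal complement of $\mathcal V$ in the range of $\Pi$ has dimension at most $(d+1)q$. Each unit vector in it contributes at most $(d+1)h$, by Fact 2.1.

Combining these bounds with Lemma D.4 and (C.2), we have, with probability tending to one,

$$
B\le2\Phi(2h)+C\log n\lessapprox n^2t_*^{-d-2}\delta=\zeta_n^{-1}.
$$

Lemma C.1 gives $N\ge c\,\zeta_n^{-2}$ with probability tending to one. By (D.1),

$$
\hat\beta(t_*)-\beta=O_P\big(\zeta_n(\log n)^C\big),
$$

and $\zeta_n=n^{-5/(p_N+3)}$. ∎
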